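# On the Admissibility of Regularized Neyman Allocations with Small Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Rafi (2024) suggest protecting the Neyman Allocation against a small pilot by raising the estimated ratio of standard deviations to a power $\tau$. We show that admissibility singles out this rule, but only at isolated exponents. Fix a pilot with at least four units per arm, and compare allocations that are functions of the estimated ratio. Let the outcomes have densities, given up to location and scale, under which the feasible Neyman Allocation has finite variance. An allocation that treats the arms symmetrically is admissible for every such pair of densities if and only if it is exponential regularization with $\tau\in\{0,\frac12,\frac23,\frac34,\dots\}$. Any other symmetric allocation is beaten at every level of heteroskedasticity for some pair of densities. Among exponents in $[0,1)$, the restriction persists when the two arms must share a shape. It disappears when outcomes are normal.

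*JEL Classification:* C21, C44, C90

*Keywords:* Experiment design, pilot studies, admissibility, shrinkage

## 1 Introduction

A pilot study can tell a researcher how many units to treat in the main wave of an experiment. The Neyman Allocation (Neyman 1934) sets the odds of treatment equal to the ratio of the outcome standard deviations, and the feasible Neyman Allocation (FNA) estimates that ratio from the pilot. Cai and Rafi (2024) show that with a small pilot, the FNA can be less precise than balanced randomization. They try three repairs: a test for homoskedasticity, additive regularization, and exponential regularization, which raises the estimated ratio to a power $\tau$. From simulations, they speculate that the last is best.

Each repair gains precision at some variance ratios and loses it at others. A minimal requirement on such a trade is admissibility: no other rule should do as well at every ratio and better at some. Whether a rule is admissible depends on the shapes of the outcome distributions, which a small pilot cannot reveal. We therefore ask which rules are admissible whatever the shapes turn out to be.

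We answer this question for all measurable functions of the pilot ratio $s_1/s_0$, at every pilot size with at least four units per arm. The shapes range over densities under which the FNA has finite variance. The rules that are always admissible are exactly those whose treatment share $p$ satisfies
$$\frac{p}{1-p}=e^{c}\Big(\frac{s_1}{s_0}\Big)^{1-1/j},\qquad j=1,2,3,\dots,$$
where the constant $c$ is zero if the arms are treated symmetrically. Admissibility thus forces both the form of exponential regularization and an integer restriction on its exponent. A rule with $\tau=2/3$ or $\tau=3/4$ can never be uniformly improved within this class. A rule with $\tau=0.7$ sometimes can, and so can the FNA. As it happens, the five exponents simulated by Cai and Rafi, namely $0.5$, $0.8$, $0.9$, $0.95$ and $0.99$, are all on the list.

The general theorem lets the two arms have different shapes. For exponents in $[0,1)$, we show that the integer restriction also holds when the shapes must be equal. Normal outcomes conceal it, since they make all these exponents admissible. We do not claim that the loss from an inadmissible exponent is large. For additive regularization the loss can be substantial: with a balanced pilot and a suitable heavy-tailed shape, an exponential rule beats it at every variance ratio by an explicit margin.

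Existing guarantees for pilot-based allocation are of a different kind. Hahn, Hirano and Karlan (2011) establish efficiency with large pilots, and Zhao (2023) bounds the ratio to the oracle variance. Lin, Ham and Bojinov (2026) find when a two-stage Neyman design beats uniform sampling under normality. Closest to our setting, Yamin (2026) shows for bounded outcomes that balance has minimax risk, and constructs a rule that attains the minimax regret rate up to constants. These papers compare a rule with a benchmark or bound its worst case. Our result is an exact characterization at a fixed pilot size, based on entire risk functions.

Our construction of priors has a precedent in estimation under squared error. If a signal is distributed as a sum of independent copies of the noise, its posterior mean is linear (see Diaconis and Ylvisaker 1985; Akyol, Viswanatha and Rose 2012). We adapt this idea to the design loss by giving each copy a different tilt. Most of the work lies in the converse, which starts from an arbitrary measurable rule and may use only noise generated by sample variances. It relies on the classical separation argument linking admissible and Bayes rules (Stein 1955). Related in spirit are Meeden (1976), who characterizes linear estimators of a normal mean through their contractions, and Rukhin (1978), who studies estimators that are Bayes for many losses at once.

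Section 2 sets up the problem, and Section 3 shows where the integers come from. Section 4 gives the characterization, Section 5 applies it to existing rules, and Section 6 concludes. Proofs are in the appendix.

## 2 Framework

We follow the two-wave setting of Cai and Rafi (2024) and maintain three assumptions.

**Assumption 2.1.** For $a\in\{0,1\}$, the potential outcome is $Y(a)=\mu_a+\sigma_a\varepsilon(a)$, where $\sigma_a>0$ and $\varepsilon(a)$ has a Lebesgue density, mean zero and variance one.

**Assumption 2.2.** The pilot contains a fixed number $m_a\ge4$ of observations of $Y(a)$. All observations are mutually independent and independent of the main wave.

Let $s_a$ be the pilot standard deviation in arm $a$, with divisor $m_a-1$. Put $U_a=s_a/\sigma_a$ and $Z_m=U_1/U_0$.

**Assumption 2.3.** $B_m=\frac12\mathbb E[Z_m+1/Z_m]<\infty$.

The last assumption says that the FNA has finite variance. Since $\mathbb EU_a^2=1$ and the arms are independent, it is equivalent to $\mathbb EU_a^{-1}<\infty$ in both arms. A *shape* is a pair of marginal laws for $\varepsilon(1)$ and $\varepsilon(0)$ satisfying these assumptions. Write
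$$\lambda=\log\frac{\sigma_1}{\sigma_0},\qquad \xi=\log Z_m,\qquad X=\log\frac{s_1}{s_0}=\lambda+\xi .$$
We call the distribution of $\xi$ the *noise law*. It does not depend on the means or the scales.

A *rule* is a measurable function $\ell:\mathbb R\to\mathbb R$. It treats a share $p$ of the main wave, where $\log(p/(1-p))=\ell(X)$. This covers every allocation based on $(s_1,s_0)$ that is unaffected by the units of measurement. The main examples are:

- **Balanced allocation:** $\ell(x)=0$.
- **FNA:** $\ell(x)=x$.
- **Additive regularization:** $\ell^{\rm add}_\nu(x)=\log\dfrac{e^x+\nu}{1+\nu e^x}$, with $0<\nu<1$.
- **Exponential regularization:** $\ell_\tau(x)=\tau x$, with $0\le\tau<1$.

Our criterion is the variance of the limit law of the normalized difference in means, when the main wave grows and the pilot stays fixed (Cytrynbaum 2021; Cai and Rafi 2024):
$$V(\ell)=\mathbb E\Big[\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}\Big]=\sigma_1^2+\sigma_0^2+2\sigma_1\sigma_0R(\lambda,\ell),$$
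where
$$R(\lambda,\ell)=\mathbb E\cosh\big(\ell(\lambda+\xi)-\lambda\big).$$
For example, $R=B_m$ for the FNA and $R=\cosh\lambda$ for the balanced allocation.

**Definition 2.1.** Fix a shape. A rule $\ell'$ *dominates* $\ell$ if $R(\lambda,\ell')\le R(\lambda,\ell)$ for all $\lambda$, with strict inequality for some $\lambda$. It *strictly dominates* $\ell$ if the inequality is strict for all $\lambda$. A rule is *admissible* if no rule dominates it.

The competitor $\ell'$ may be tailored to the shape. A rule that is admissible under every shape therefore withstands even a competitor who knows both marginal distributions up to location and scale.

## 3 Toy Example

Suppose that $\xi$ equals $0$ or $d>0$ with equal probability. We look for prior weights $w_i$ on the points $\lambda=id$, $i\ge0$, that make $\ell_\tau$ minimize average risk. The observation $X=id$ can come from $\lambda=id$ or from $\lambda=(i-1)d$. The first-order condition at this observation is
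$$w_i=w_{i-1}\,\frac{\sinh\big([1-i(1-\tau)]d\big)}{\sinh\big(i(1-\tau)d\big)},\qquad i\ge1 .$$
Take $w_0=1$. For $\tau=2/3$, the weights are $1,\ 2\cosh(d/3),\ 1,\ 0,\ 0,\dots$, which define a prior. For $\tau=0.7$, the numerator skips over zero and $w_4$ is negative. In general, the weights stay nonnegative exactly when $1/(1-\tau)$ is an integer.

This example is only a guide, since no shape has a two-point noise law. Making the outcomes nearly discrete also creates near ties in the pilot, which push $\xi$ towards $\pm\infty$. A central step in our proof shows that these extreme values can be removed, one side at a time, by exponential tilting.

## 4 Theoretical Results

### 4.1 Exponential Regularization as a Bayes Rule

Fix a shape and an integer $j\ge1$, and let $\tau=1-1/j$. For independent copies $U_a^{(i)}$ of $U_a$, define a measure on $(0,\infty)$ by
$$\Pi_a(A)=\mathbb E\Big[\prod_{i=1}^{j-1}\big(U_a^{(i)}\big)^{-2i/j}\;\mathbb I\big\{U_a^{(1)}\cdots U_a^{(j-1)}\in A\big\}\Big],$$
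with empty products equal to one. We use $\Pi_a$ as a possibly improper prior for $\sigma_a$. For any measurable log-odds $\ell(s_1,s_0)$, let
$$\bar V(\ell)=\iint\big(V(\ell)-\sigma_1^2-\sigma_0^2\big)\,\Pi_1(d\sigma_1)\,\Pi_0(d\sigma_0).$$

**Proposition 4.1.** *Under Assumptions 2.1–2.3, with $\tau=1-1/j$, we have $0<\bar V(\ell_\tau)<\infty$. There is a probability law $Q$ for $(s_1,s_0)$, under which $X$ has a positive density, such that for every $\ell$,*
$$\bar V(\ell)=\bar V(\ell_\tau)\;\mathbb E_Q\cosh\big(\ell(s_1,s_0)-\tau X\big).$$

The reason is that the posterior mean of $\sigma_a^2$ is exactly $s_a^{2\tau}$. The prior changes with the shape, but the resulting rule does not. In particular, a competitor that gains over $\ell_\tau$ at some variance ratios must lose at others.

### 4.2 Which Rules Are Always Admissible?

Our main result says that there are essentially no other examples.

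**Theorem 4.2.** *Fix $m_1,m_0\ge4$, and let shapes range over those satisfying Assumptions 2.1–2.3. For a rule $\ell$, the following are equivalent.*

1. *$\ell$ is admissible under every shape.*
2. *There is no shape under which $\ell$ is strictly dominated.*
3. *There are an integer $j\ge1$ and $c\in\mathbb R$ such that $\ell(x)=(1-1/j)x+c$ for almost every $x$.*

*If (3) fails, then $\ell$ is strictly dominated under a shape in which each arm is, up to location and scale, a Beta distribution or a mixture of at most three normals.*

A rule that treats the arms symmetrically is an odd function, so it has $c=0$.

The converse proceeds through the amount of shrinkage, $b(x)=x-\ell(x)$. Beta outcomes force $b$ to be continuous and nondecreasing. Rare outliers force it to be unbounded in both directions. Normal mixtures then reproduce the toy example and force the difference quotients of $b^{-1}$ to be integers. Only a linear function has these properties.

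### 4.3 Arms with a Common Shape

In the simulations of Cai and Rafi (2024), the arms differ only in location and scale. The integer restriction survives in that smaller model.

**Proposition 4.3.** *Under Assumptions 2.1–2.3, let $0\le\tau<1$ with $1/(1-\tau)$ not an integer. Then $\ell_\tau$ is strictly dominated under a shape in which $\varepsilon(1)$ and $\varepsilon(0)$ have the same law, a finite mixture of normals.*

**Remark 4.1.** We do not characterize all rules under a common shape. In particular, our argument against the FNA uses different shapes in the two arms.

## 5 Implications for Proposed Solutions

By Theorem 4.2, each of the following is strictly dominated under some shape: the FNA, additive regularization, the FNA trimmed to a nondegenerate interval, and a switch from balance to the FNA when $|X|$ exceeds a threshold. The Wald pre-test of Cai and Rafi also uses fourth moments, and the rule of Yamin (2026) for bounded outcomes uses the outcome bound. Neither is a function of $X$ alone, so the theorem does not classify them.

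### 5.1 Exponential Regularization

The normal model gives no sign of the integer restriction.

**Proposition 5.1.** *Under Assumption 2.2, let both arms be normal and let $0<\tau<1$. Let the log-odds $\ell$ be any measurable function of the entire pilot. If $V(\ell)\le V(\ell_\tau)$ for all means and variances, then $\ell=\tau X$ almost everywhere.*

Hence no single procedure improves on $\ell_\tau$ under all shapes at once, whatever pilot statistics it uses. The improvements in Proposition 4.3 must exploit the shape.

### 5.2 Additive Regularization

For some heavy-tailed outcomes, exponential regularization is better than additive regularization at every variance ratio.

**Proposition 5.2.** *Let $m_1=m_0\ge4$, $0<\nu<1$ and $\epsilon>0$. There are a shape with the same law in both arms and an exponent $\tau\in(0,1)$ such that*
$$R(\lambda,\ell_\tau)\le(1+\epsilon)\Big(\frac{2\nu}{1+\nu^2}\Big)^{1-2/\pi}R(\lambda,\ell^{\rm add}_\nu)\qquad\text{for all }\lambda .$$

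For $\nu=0.1$ and small $\epsilon$, the factor is below $0.56$. It applies to $V-\sigma_1^2-\sigma_0^2$, the part of the variance that depends on the rule. The shape in the proof is extreme, and the exponent is close to zero.

## 6 Conclusion

Among symmetric allocations based on the pilot ratio, admissibility under every shape is equivalent to exponential regularization with $\tau=1-1/j$. This holds at every pilot size with at least four units per arm, and gives a finite-pilot justification for the rule favored by Cai and Rafi (2024). The result does not select $j$. That choice still depends on how much heteroskedasticity the researcher expects relative to the noise in the pilot.

## Appendix A: Proofs

Outcome distributions used to define a shape are understood to be standardized. Throughout, $N$ is an independent standard normal variable.

### A.1 Proof of Proposition 4.1

Drop the arm index. Let $U^{(0)}$ be one more independent copy of $U$, and put $S=\prod_{i=0}^{j-1}U^{(i)}$. For measurable $g\ge0$,
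$$\int\sigma^2\,\mathbb Eg(\sigma U)\,\Pi(d\sigma)=\mathbb E\Big[g(S)\prod_{i=1}^{j-1}(U^{(i)})^{2(j-i)/j}\Big],$$
$$\int\mathbb E\big[(\sigma U)^{2\tau}g(\sigma U)\big]\,\Pi(d\sigma)=\mathbb E\Big[g(S)\prod_{i=0}^{j-1}(U^{(i)})^{2(j-1-i)/j}\Big].$$
In both lines, the $j$ copies carry the exponents $0,2/j,\dots,2(j-1)/j$ in some order. Since $S$ is symmetric in the copies, the two lines are equal.

Let $Q_a(A)=\int\mathbb P(\sigma U_a\in A)\,\Pi_a(d\sigma)$. Then
$$\int s^\tau\,Q_a(ds)=\prod_{i=0}^{j-1}\mathbb EU_a^{(j-1-2i)/j}\in(0,\infty),$$
because every exponent lies in $[-1,1]$. In particular, $\Pi_a$ and $Q_a$ are $\sigma$-finite. By Tonelli's theorem and the equality above,
$$\bar V(\ell)=\iint\big(s_1^{2\tau}e^{-\ell}+s_0^{2\tau}e^{\ell}\big)\,dQ_1dQ_0=2\iint(s_1s_0)^\tau\cosh(\ell-\tau X)\,dQ_1dQ_0 .$$
Take $Q$ proportional to $(s_1s_0)^\tau\,dQ_1dQ_0$.

Under $Q$, the law of $X$ is equivalent to a mixture of translates of the noise law. It remains to show that $\xi$ has a positive density. Choose a set $A$ of positive finite measure on which the density of $\varepsilon(a)$ is at least $\eta>0$. The differences $(\varepsilon_i-\varepsilon_1)_{i=2}^{m_a}$ have a density at $z$ of at least
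$$\eta^{m_a}\Big|A\cap\bigcap_i(A-z_i)\Big|.$$
This is positive for small $z$, by continuity of translation in $L^1$. Since $U_a$ is a Euclidean norm of a linear transform of these differences, $\log U_a$ has a density that is positive almost everywhere on a left half-line. Therefore $\log U_1-\log U_0$ has a positive density on $\mathbb R$. ∎

### A.2 Auxiliary Lemmas

In this subsection, $R$ and domination are defined for an arbitrary noise law.

**Lemma A.1.** *Let $\rho>0$, and suppose the noise has a density with $f(x)\le e^{\rho|x-y|}f(y)$ for all $x,y$. A rule that is not strictly dominated agrees almost everywhere with a $\rho$-Lipschitz function.*

*Proof.* The density is positive. If $R(\lambda,\ell)$ is infinite at one $\lambda$, the bound on $f$ makes it infinite at all $\lambda$, and balance strictly dominates $\ell$. So the risk is finite.

Almost every point is a point of approximate continuity of $\ell$. If the conclusion fails, two such points satisfy $\ell(x)-\ell(y)>\rho|x-y|$. Put $\delta=y-x$. There are then $\eta>0$ and a set $A$ of positive measure, disjoint from $A+\delta$, with
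$$\ell(z)-\ell(z+\delta)>\rho|\delta|+\eta\qquad(z\in A).$$
Lower $\ell$ by $\eta$ on $A$ and raise it by $\eta$ on $A+\delta$. The changes in $\mathbb Ee^{\ell(X)}$ and $\mathbb Ee^{-\ell(X)}$ are $e^\eta-1$ times, respectively,
$$\int_A\big[e^{\ell(z+\delta)}f(z+\delta-\lambda)-e^{\ell(z)-\eta}f(z-\lambda)\big]dz,$$
$$\int_A\big[e^{-\ell(z)}f(z-\lambda)-e^{-\ell(z+\delta)-\eta}f(z+\delta-\lambda)\big]dz .$$
Both integrands are negative for every $\lambda$. The new rule therefore strictly dominates $\ell$. ∎

For the rest of this subsection, fix a 1-Lipschitz rule $\ell$. Then $b(x)=x-\ell(x)$ is continuous and nondecreasing. Define
$$\Delta(\lambda,u)=\ell(\lambda+u)-\lambda=u-b(\lambda+u),\qquad k(\lambda,u)=\frac{\sinh\Delta(\lambda,u)}{\cosh b(\lambda)} .$$
The function $\Delta$ is 1-Lipschitz in $u$, and $\Delta(\lambda,0)=-b(\lambda)$. Hence
$$e^{-|u|}\le\frac{\cosh\Delta(\lambda,u)}{\cosh b(\lambda)}\le e^{|u|},\qquad |k|\le e^{|u|},\qquad|\partial_uk|\le e^{|u|}\ \text{ a.e.}\tag{A.1}$$
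If $b$ maps onto $\mathbb R$, then for each $u$ we also have
$$\limsup_{\lambda\to\infty}k(\lambda,u)\le-e^{-|u|},\qquad\liminf_{\lambda\to-\infty}k(\lambda,u)\ge e^{-|u|}.\tag{A.2}$$

Let $\mathcal P$ be the set of laws with $\int e^{|u|}P(du)<\infty$. Write $P_n\Rightarrow P$ if $\int\phi\,dP_n\to\int\phi\,dP$ for every continuous $\phi$ with $|\phi(u)|\le e^{|u|}$. Let $P^t$ be the probability law proportional to $e^{tu}P(du)$.

Let $\mathcal C$ be the space of continuous real functions on $[-\infty,\infty]$, with the supremum norm. For $h\in\mathcal C$, put
$$T_Ph(\lambda)=\int h(\lambda+u)\,k(\lambda,u)\,P(du).$$
Call $P\in\mathcal P$ *improvable* if some $h\in\mathcal C$, called a *witness*, has $\sup_\lambda T_Ph(\lambda)<0$.

**Lemma A.2.**

*(a) If $P$ is improvable, then $\ell$ is strictly dominated under the noise law $P$.*

*(b) If $P$ is improvable and $P_n\Rightarrow P$, then $P_n$ is improvable for large $n$.*

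*(c) Suppose $b$ is onto and $P,P^t\in\mathcal P$. Then $P$ is improvable if and only if $P^t$ is.*

*(d) Suppose $b$ is onto. Let $W_n>0$ converge in distribution to $W\ge0$, where $\mathbb P(W>0)>0$ and $\sup_n\mathbb EW_n^{11/4}<\infty$. Let $P_n$ be the law of $\log W_n$ and $P$ the law of $\log W$ given $W>0$. If these laws belong to $\mathcal P$ and no $P_n$ is improvable, then $P$ is not improvable. The same holds with $-\log$ in place of $\log$.*

*Proof.* (a) For a witness $h$, Taylor's theorem and (A.1) give
$$\frac{R(\lambda,\ell+\epsilon h)-R(\lambda,\ell)}{\cosh b(\lambda)}\le\epsilon\,T_Ph(\lambda)+\tfrac12\epsilon^2\|h\|^2e^{\epsilon\|h\|}\int e^{|u|}P(du).$$
For small $\epsilon>0$, this is negative at every $\lambda$.

(b) The finite measures $e^{|u|}P_n(du)$ converge weakly. The functions $u\mapsto e^{-|u|}h(\lambda+u)k(\lambda,u)$ are uniformly bounded and equicontinuous, by (A.1) and uniform continuity of $h$. Weak convergence is uniform over such a class (Ranga Rao 1962). Thus $T_{P_n}h\to T_Ph$ uniformly.

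(c) Since $(P^t)^{-t}=P$, one direction suffices. Let $h$ be a witness for $P^t$. As $\lambda\to\infty$, dominated convergence gives
$$T_{P^t}h(\lambda)=h(\infty)\,T_{P^t}1(\lambda)+o(1),$$
and $T_{P^t}1(\lambda)$ is eventually negative by (A.2) and Fatou's lemma. Hence $h(\infty)>0$. Similarly, $h(-\infty)<0$.

Let $[x]_M$ be the projection of $x$ onto $[-M,M]$, and put $g_M(x)=e^{t[x]_M}h(x)$. Then $g_M\in\mathcal C$ and
$$e^{-t[\lambda]_M}\,T_Pg_M(\lambda)=\int r_M(\lambda,u)\,h(\lambda+u)\,k(\lambda,u)\,P(du),\tag{A.3}$$
where $r_M=e^{t([\lambda+u]_M-[\lambda]_M)}$ lies between $1$ and $e^{tu}$.

The integrand in (A.3) is at most $\max\{hk,e^{tu}hk\}$. This bound does not involve $M$. It is dominated in absolute value by the integrable function $\|h\|(1+e^{tu})e^{|u|}$. By (A.2) and the signs of $h(\pm\infty)$, its upper limit as $|\lambda|\to\infty$ is negative for every $u$. Fatou's lemma gives $L,\eta>0$ such that (A.3) is at most $-\eta$ for all $|\lambda|\ge L$ and all $M$.

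For $|\lambda|\le L$, we have $r_M=e^{tu}$ whenever $|u|\le M-L$. So as $M\to\infty$, (A.3) converges uniformly on $[-L,L]$ to a positive multiple of $T_{P^t}h$. Since $e^{t[\lambda]_M}\ge e^{-|t|M}$, the function $g_M$ is a witness for $P$ when $M$ is large.

(d) Let $\phi$ be continuous with $|\phi(u)|\le e^{|u|}$. The function $w^{3/2}\phi(\log w)$ extends continuously to $w=0$ with value zero, and is bounded in absolute value by $1+w^{5/2}$. By uniform integrability, $P_n^{3/2}\Rightarrow P^{3/2}$, and all these tilted laws belong to $\mathcal P$. If $P$ were improvable, then (c), (b) and (c) again would make $P_n$ improvable for large $n$. For $-\log$, use the tilt $-3/2$. ∎

**Lemma A.3.** *Suppose $b$ is onto and the levels $u<v$ have unique preimages $x_u,x_v$. If $P=\frac12(\delta_u+\delta_v)$ is not improvable, then $(x_v-x_u)/(v-u)$ is a positive integer.*

*Proof.* Define
$$Sh(\lambda)=\frac{h(\lambda+u)\sinh\Delta(\lambda,u)+h(\lambda+v)\sinh\Delta(\lambda,v)}{\cosh\Delta(\lambda,u)+\cosh\Delta(\lambda,v)} .$$
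The operator $S$ maps $\mathcal C$ into $\mathcal C$, with $Sh(\pm\infty)=\mp h(\pm\infty)$. By (A.1), $Sh$ equals $T_Ph$ times a factor lying between two positive constants. So the range of $S$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure on $[-\infty,\infty]$ annihilates this range.

For $h_n(x)=\min\{1,(x-n)^+\}$, the functions $Sh_n$ converge boundedly to minus the indicator of $\{\infty\}$. The measure therefore has no mass at $\infty$, and likewise none at $-\infty$. Divide it by the denominator of $S$ and translate it by $u$. We obtain a finite, nonzero, nonnegative measure $\gamma$ on $\mathbb R$ with
$$\sinh\big(b(x)-u\big)\,\gamma(dx)=\sinh\big(v-b(x)\big)\,\gamma_d(dx),\tag{A.4}$$
where $d=v-u$ and $\gamma_d$ is $\gamma$ translated to the right by $d$.

Outside $[x_u,x_v]$, the two coefficients in (A.4) are nonzero and have opposite signs. Hence $\gamma$ vanishes there. Let $I_n=(x_u+(n-1)d,\ x_u+nd)$, so that $\gamma(I_0)=0$. If $n\ge0$ and $\gamma(I_n)=0$, then $\gamma_d(I_{n+1})=0$. Since $b>u$ on $I_{n+1}$, (A.4) gives $\gamma(I_{n+1})=0$.

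Thus $\gamma$ is carried by finitely many points $x_u+nd$ with $n\ge0$. Let $x_u+(j-1)d$ be its largest atom. At $x=x_u+jd$ we have $\gamma\{x\}=0<\gamma_d\{x\}$, so (A.4) forces $b(x)=v$. Hence $x_v=x_u+jd$. ∎

### A.3 Proof of Theorem 4.2

Clearly (1) implies (2). To see that (3) implies (1), first let $c=0$. By Proposition 4.1, a rule whose risk never exceeds that of $\ell_\tau$ equals $\ell_\tau$ almost everywhere. It then has the same risk, so $\ell_\tau$ is admissible. The bijection $\ell\mapsto\ell(\cdot-jc)+jc$ translates all risk functions by $jc$ and sends $\ell_\tau$ to $\ell_\tau+c$. This covers every $c$.

For the converse, suppose that $\ell$ is not strictly dominated under any of the Beta or normal mixture shapes in the theorem. We derive (3).

We repeatedly use one moment bound. Let the outcome be $D+\omega N$, where $D$ is finitely supported and $\omega>0$. Given the draws of $D$, the variable $(m_a-1)s_a^2/\omega^2$ is noncentral chi-squared with $m_a-1\ge3$ degrees of freedom. It is stochastically at least as large as the central one, so
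$$\mathbb E(s_a/\omega)^{-r}\le C_r<\infty\qquad(0<r<3),\tag{A.5}$$
with $C_r$ independent of $D$ and $\omega$. In particular, these outcomes satisfy Assumption 2.3.

**Step 1: $\ell$ is 1-Lipschitz.** Fix $\rho>1$, and let the outcome in arm $a$ have distribution function $y^{\rho/m_a}$ on $(0,1)$. The sample maximum $M_a$ has distribution function $y^\rho$. Given $M_a$, the other observations divided by $M_a$ are independent draws from the original law. Hence $s_a=M_as_a'$, with $s_a'$ independent of $M_a$.

The event $s_a'\le w$ requires all the rescaled observations to lie within $\sqrt{2(m_a-1)}\,w$ of $1$. It has probability $O(w^{m_a-1})$. Thus $1/s_a'$ and $1/M_a$ are both integrable, and Assumption 2.3 holds.

The variable $\log M_1-\log M_0$ has density $\frac\rho2e^{-\rho|x|}$, and $\xi$ is its sum with an independent variable. Lemma A.1 therefore applies. Letting $\rho\downarrow1$ shows that $\ell$ agrees almost everywhere with a 1-Lipschitz function. Replace $\ell$ by that function, which changes no risk under any shape. By Lemma A.2(a), none of the shapes under consideration has an improvable noise law.

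**Step 2: $b$ is onto.** Suppose $\sup b<\infty$. Let $\xi_0$ be the noise when both arms are normal, and let $P$ be the law of $t+\xi_0$ for some $t>0$. Put $\Delta_0=\Delta(\lambda,t)\ge t-\sup b$. For large $t$, uniformly in $\lambda$,
$$2\,\mathbb E\sinh\Delta(\lambda,t+\xi_0)\ge e^{\Delta_0}\mathbb Ee^{-|\xi_0|}-e^{-\Delta_0}\mathbb Ee^{|\xi_0|}\ge\tfrac12e^{\Delta_0}\mathbb Ee^{-|\xi_0|}.$$
Also $\cosh b(\lambda)\le e^te^{\Delta_0}$ by (A.1). So $h=-1$ is a witness for $P$.

Now let the treated outcome be normal and the control outcome be $N+\sqrt{(e^{2t}-1)/q}\,D$, where $D$ is Bernoulli with mean $q$. As $q\to0$, the control variance tends to $e^{2t}$, while the pilot contains no outlier with probability tending to one. The noise law therefore converges weakly to $P$. By (A.5) and $\mathbb EU_a^2=1$, the moments $\mathbb EZ_m^{\pm2}$ stay bounded, so the convergence holds in the sense $\Rightarrow$. Lemma A.2(b) gives a contradiction. Exchanging the arms rules out $\inf b>-\infty$.

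**Step 3: no law $\frac12(\delta_u+\delta_v)$ is improvable.** Fix $u<v$ and put $d=v-u$. For $\kappa>0$ and small $q>0$, let
$$\mathbb P(D_1=1)=\mathbb P(D_1=e^d)=q/2,\qquad\mathbb P(D_0=1)=\kappa q,$$
with both variables zero otherwise. For $\omega\ge0$, let $U_a(\omega)$ be the normalized pilot standard deviation for the outcome $D_a+\omega N$. As $\omega\to0$, it converges in distribution to $U_a(0)$, and its positive moments stay bounded. The limit takes finitely many values, including zero.

Let $P_{\omega_1,\omega_0}$ be the law of $\log\big(U_1(\omega_1)/U_0(\omega_0)\big)$, conditional on both terms being positive. All these laws belong to $\mathcal P$. When $\omega_1,\omega_0>0$, they come from shapes under consideration and are not improvable. We now take two limits in turn.

First fix $\omega_0>0$ and let $\omega_1\to0$. By (A.5), Lemma A.2(d) applies to $U_1(\omega_1)/U_0(\omega_0)$. Hence $P_{0,\omega_0}$ is not improvable.

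Next let $U_1'$ have the law of $U_1(0)$ given $U_1(0)>0$. It is bounded away from zero. Apply the $-\log$ version of Lemma A.2(d) to $U_0(\omega_0)/U_1'$ as $\omega_0\to0$. Hence $P_{0,0}$ is not improvable.

Finally let $q\to0$. Conditional on a positive sample variance, each arm has exactly one nonzero observation with probability tending to one. If that observation is $y$, then $s_a=y/\sqrt{m_a}$. Moreover,
$$\frac{\operatorname{Var}D_0}{\operatorname{Var}D_1}\to\frac{2\kappa}{1+e^{2d}}.$$
Choose $\kappa$ so that $e^{2u}=\frac{m_0}{m_1}\cdot\frac{2\kappa}{1+e^{2d}}$. The supports of the laws $P_{0,0}$ stay in a bounded set, so $P_{0,0}\Rightarrow\frac12(\delta_u+\delta_v)$. By Lemma A.2(b), the limit is not improvable.

**Step 4: $b$ is linear.** Let $E$ be the set of levels with a unique preimage under $b$. Its complement is countable. By Step 3 and Lemma A.3,
$$j_{uv}=\frac{x_v-x_u}{v-u}$$
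is a positive integer for all $u<v$ in $E$. For $u<w<v$ in $E$,
$$(j_{uv}-j_{uw})(w-u)=(j_{wv}-j_{uv})(v-w).$$
If $(w-u)/(v-w)$ is irrational, both integer coefficients vanish. Hence $b\big(x_u+j_{uv}(w-u)\big)=w$ for a dense set of $w\in(u,v)$. By continuity, $b$ is affine with slope $1/j_{uv}$ on $[x_u,x_v]$. These intervals exhaust $\mathbb R$ as $u\to-\infty$ and $v\to\infty$. Therefore $b(x)=x/j-c$ for an integer $j\ge1$ and a constant $c$, which is (3). ∎

### A.4 Proof of Proposition 4.3

Here $b(x)=(1-\tau)x$ is onto and $\Delta(\lambda,u)=\tau u-(1-\tau)\lambda$. Improvability is invariant under translation of the noise law. Indeed, shifting $u$ by $t$ and $\lambda$ by $\tau t/(1-\tau)$ preserves $\Delta$ and changes $\cosh b(\lambda)$ by a bounded factor. So $h(\cdot-t/(1-\tau))$ is a witness for the shifted law whenever $h$ is one for the original.

Suppose $\ell_\tau$ is not strictly dominated under any common normal mixture shape. Take independent $D_1,D_0$ as in Step 3, and give both arms the outcome
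$$D_1+\omega(D_0+\omega_0N),\qquad\omega,\omega_0>0 .$$
By Lemma A.2(a) and translation invariance, the law of $\log(\omega Z_m)$ is not improvable. Note that $\omega Z_m=s_1/(s_0/\omega)$.

Let $\omega\to0$. The numerator $s_1$ converges to the standard deviation of the treated draws of $D_1$. If the control draws of $D_1$ all coincide, $s_0/\omega$ is the standard deviation of the control draws of $D_0+\omega_0N$. Otherwise $s_0/\omega\to\infty$. So $\omega Z_m$ converges, and conditional on the limit being positive, its logarithm has a translate of $P_{0,\omega_0}$ as its law.

The moments of $\omega Z_m$ of order $11/4$ stay bounded, by (A.5) applied to $D_1/\omega+D_0+\omega_0N$. Lemma A.2(d) and translation invariance show that $P_{0,\omega_0}$ is not improvable. The rest of Step 3 now applies unchanged. By Lemma A.3, $(x_v-x_u)/(v-u)=1/(1-\tau)$ is an integer, a contradiction. ∎

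### A.5 Proof of Proposition 5.1

We first construct a prior for each scale. Put $r=(m_a-1)/2$ and $\beta=r/\sigma_a^2$. The likelihood of $s_a^2=x$ is proportional to $\beta^re^{-\beta x}$. Let $\Lambda$ be the positive stable law with Laplace transform
$$F(x)=\exp\big(-r\,x^{1-\tau}/(1-\tau)\big).$$
All its negative moments are finite. Give $\beta$ the prior proportional to $\beta^{1-r}\Lambda(d\beta)$, independently across arms. This prior is proper, all positive moments of $\sigma_a$ are finite, and
$$\mathbb E[\sigma_a^2\mid s_a^2=x]=-rF(x)/F'(x)=x^\tau .$$

For the means we use the method of Blyth (1951), with a gradient bound in the manner of Brown and Hwang (1982). Weight $\mu\in\mathbb R^2$ by $\psi(\mu)^2d\mu$, where for $L>1$,
$$\psi(\mu)=\min\big\{1,(1-\log|\mu|/\log L)^+\big\}.$$
Then $\psi=1$ on the unit disc and $\|\nabla\psi\|_2^2=2\pi/\log L$. Let $W$ be the vector of pilot means minus $\mu$, and define
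$$\mathbb E_a[\,\cdot\,]=s_a^{-2\tau}\,\mathbb E[\sigma_a^2\,\cdot\mid s_1,s_0],\qquad H_a(y)=\mathbb E_a\,\psi(y-W)^2 .$$
Each $\mathbb E_a$ is the expectation under a probability law. The standardized residuals are independent of the pilot means and variances, and have a fixed law. The weighted integral of $V(\ell)-\sigma_1^2-\sigma_0^2$ is therefore
$$\mathbb E\int_{\mathbb R^2}\big(s_1^{2\tau}H_1(y)e^{-\ell}+s_0^{2\tau}H_0(y)e^{\ell}\big)\,dy,$$
where $y$ stands for the pilot means and the expectation covers $(s_1,s_0)$ and the residuals. This is finite for $\ell_\tau$.

At $\ell=\tau X$, the integrand exceeds its pointwise minimum by $(s_1s_0)^\tau(\sqrt{H_1}-\sqrt{H_0})^2$. By Minkowski's inequality,
$$\int\big(\sqrt{H_a}-\psi\big)^2dy\le\mathbb E_a\int\big(\psi(y-W)-\psi(y)\big)^2dy\le\|\nabla\psi\|_2^2\;\mathbb E_a|W|^2 .$$
So no procedure lowers the weighted integral of $\ell_\tau$ by more than
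$$\frac{4\pi}{\log L}\,\mathbb E\Big[|W|^2\big(\sigma_1^2e^{-\tau X}+\sigma_0^2e^{\tau X}\big)\Big].\tag{A.6}$$
The expectation is finite, since $W$ and $Z_m$ are independent given the scales, $\mathbb EZ_m^{\pm\tau}<\infty$, and the scales have all positive moments.

Suppose $\ell$ is never worse than $\ell_\tau$ and differs from it on a set of positive measure. By strict convexity and positivity of the normal density, the average of the two log-odds is strictly better than $\ell_\tau$ at every parameter. Its weighted gain is at least its gain over the unit disc, a positive constant independent of $L$. This contradicts (A.6) as $L\to\infty$. ∎

### A.6 Proof of Proposition 5.2

Put $K=-\log\nu$ and $t=\sqrt{(4/\pi)\log\cosh K}$. Let $W$ have distribution function $G(w)=\Phi(\sqrt2\,w)^{1/m_1}$, where $\Phi$ is the standard normal distribution function. Give both arms the outcome $e^{LW}$ and take $\tau=t/L$, where $L>\max\{1,t\}$ will be large.

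Let $M$ and $J$ be the maximum and the range of the draws of $W$ in one arm. Then $M$ is normal with mean zero and variance $1/2$. Below, $C$ denotes constants that do not depend on $L$. Since $(\log G)'(w)\le C(1+|w|)$,
$$\mathbb P(J\le\delta\mid M)\le\big(C(1+|M|)\delta\big)^{m_1-1}\qquad(0<\delta\le1).$$
Thus $\mathbb E[e^{r|M|}/\min\{1,J\}]<\infty$ for every $r$. Also,
$$C^{-1}\min\{1,J\}\le s_ae^{-LM}\le1 .$$
These bounds verify Assumption 2.3, and the outcome has finite variance because $W\le M$. They also show that the symmetric variable $\zeta_L=\xi/L$ converges to a standard normal, and by dominated convergence that $\mathbb Ee^{t\zeta_L}\to e^{t^2/2}$.

Both risks are even in $\lambda$, so let $\lambda=Ly$ with $y\ge0$. We have
$$\frac{\cosh((L-t)y)}{e^{-ty}\cosh(Ly)}\le1+2ty\,e^{-2(L-t)y}\le1+\frac t{L-t}.$$
Therefore, uniformly in $y\ge0$,
$$R(Ly,\ell_\tau)=\cosh\big((L-t)y\big)\,\mathbb Ee^{t\zeta_L}\le(1+o(1))\,e^{t^2/2-ty}\cosh(Ly).\tag{A.7}$$

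For the additive rule, put $A_L(y)=\mathbb E\exp\{-\ell^{\rm add}_\nu(Ly+L\zeta_L)\}$. This function decreases from $1/\nu$ to $\nu$ on $\mathbb R$. It converges pointwise to
$$A(y)=\cosh K\,\big(1-g(y)\tanh K\big),\qquad g(y)=2\Phi(y)-1 .$$
The convergence is uniform, because the functions are monotone and $A$ is continuous with the same limits at $\pm\infty$. Since $A\ge\nu$, uniformly in $y\ge0$,
$$R(Ly,\ell^{\rm add}_\nu)=\tfrac12\big[e^{Ly}A_L(y)+e^{-Ly}A_L(-y)\big]\ge(1-o(1))\,A(y)\cosh(Ly).\tag{A.8}$$

A centered square has no more standard Gaussian measure than the centered disc of equal area. This gives $g(y)^2\le1-e^{-2y^2/\pi}$ (Pólya 1949). Applying the Cauchy–Schwarz inequality to the power series of $-\log(1-x)$,
$$-\log\big(1-g(y)\tanh K\big)\le\sqrt{-\log(1-g(y)^2)}\,\sqrt{-\log(1-\tanh^2K)}\le ty .$$
Hence $A(y)\ge e^{-ty}\cosh K$. By (A.7) and (A.8), the ratio of the two risks is, uniformly in $\lambda$, at most
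$$(1+o(1))\,\frac{e^{t^2/2}}{\cosh K}=(1+o(1))\Big(\frac{2\nu}{1+\nu^2}\Big)^{1-2/\pi}.$$
Taking $L$ large completes the proof. ∎
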